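# Sparse Random Features as Multiscale Cutting Planes: Near-Optimal Number of Draws and Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many random features must be drawn, and how many must be kept, to minimize an $\ell_1$-regularized objective over an infinite dictionary. Yen et al. showed that $O(1/\epsilon)$ draws bring the objective within $\epsilon$ of a reference solution. We give a one-pass algorithm that treats each draw as a cutting plane in the dual problem, and we bound both counts through the volumes spanned by the dictionary. For every dictionary, the two bounds are minimax optimal up to logarithmic factors, and the $O(1/\epsilon)$ rate is recovered as the worst case. For the Gaussian kernel on bounded inputs of fixed dimension, the algorithm comes within $\epsilon$ of the exact kernel method after $\tilde O(1/\sqrt\epsilon)$ draws, and it never stores more than $\mathrm{polylog}(1/\epsilon)$ features. The analysis also gives faster rates for the original algorithm when it draws features in large batches.

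## 1 Introduction

Random Features [2] replace a kernel machine by a linear model on sampled basis functions. High precision requires many samples, so the model can become large. The Sparse Random Features algorithm (Sparse-RF) of Yen, Lin, Lin, Ravikumar and Dhillon [1] addresses this with an $\ell_1$ penalty. Its main theorem bounds the expected excess objective after $D$ draws by $O(1/D)$. That bound is the same for all bounded dictionaries, and it does not limit the number of features retained.

Later work has obtained faster rates for related problems. For $\ell_2$-regularization, the number of features can be tied to the spectrum of the kernel [3, 4]. Quadrature with positive weights can also beat the Monte-Carlo rate [5, 6], and greedy selection attains the entropy rate of the dictionary [8]. None of these results bounds the objective of [1] for a general loss, as we discuss in Sections 3.2 and 3.3. For linear programs with sampled columns, [7] proves a gap of $O(1/\sqrt D)$. To our knowledge, $O(1/D)$ has remained the best general guarantee for the problem of [1].

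In this paper, we attach to a dictionary a sequence of *volume numbers* $\nu_1\ge\nu_2\ge\cdots$, which always satisfy $\nu_i=O(i^{-1/2})$. Given a budget $k$, our algorithm makes $D$ draws and keeps $O(k\log D)$ of them. Against any bounded reference solution, including that of the kernel method, its expected excess objective is

$$O\left(\Big(\frac{\nu_1+\cdots+\nu_k}{D}\Big)^2+\nu_k^2\right),$$

apart from a term of order $D^{-3}$. The full theorem covers references in $L^q$ for every $q\in[2,\infty]$. We then prove, for every dictionary, that neither term can be improved by more than logarithmic factors in the error or in the model size.

The algorithm differs from Sparse-RF in how it tests a new feature. Sparse-RF tests it against the current gradient. We test it against a nearby dual point that is the common center of several ellipsoids, one for each scale of violation. A single potential then controls both the number of accepted features and the total size of their violations.

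## 2 Problem Setup

We are given data $\{(x_n,y_n)\}_{n=1}^N$, basis functions $\{\phi_h\}_{h\in H}$ with $|\phi_h(x)|\le B$, and i.i.d. draws from a distribution $p$ on $H$. The loss $L(\cdot,y)$ is nonnegative and convex with $\beta$-Lipschitz derivative, as are the square, square-hinge and logistic losses. Let $\gamma=\beta B^2$ and

$$\varphi_h=\tfrac1{\sqrt N}\big(\phi_h(x_n)\big)_{n=1}^N,\qquad \ell(z)=\frac1N\sum_{n=1}^N L(\sqrt N z_n,y_n).$$

Our upper bounds use only that $\|\varphi_h\|\le B$ and that $\ell:\mathbb R^N\to[0,\infty)$ is convex with $\beta$-Lipschitz gradient. A model is a finitely supported weight function $w$, with objective

$$F(w)=\sum_h\lambda_h|w(h)|+\ell\Big(\sum_h w(h)\varphi_h\Big).\tag{1}$$

In [1] all penalties $\lambda_h>0$ equal a common $\lambda$. We let them vary so that features can be rescaled. For a finite set $A$, let $F_A$ be the minimum of (1) over models supported on $A$. In particular $F_\emptyset=\ell(0)$.

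A reference solution is a function $a\in L^2(p)$, with objective

$$\bar F(a)=E_p\big[\lambda_h|a(h)|\big]+\ell(z_a),\qquad z_a=E_p[a(h)\varphi_h].\tag{2}$$

We write $\|a\|_q$ for the $L^q(p)$ norm and $C$ for universal constants. In the notation of [1], $w^{ref}=\sqrt p\circ a$ and $\|w^{ref}\|=\|a\|_2$.

### 2.1 Dictionary and Volume Numbers

For a finite set $S\subseteq H$, let $K_S$ be the Gram matrix of $\{\varphi_h\}_{h\in S}$. Assuming that some $\varphi_h$ is nonzero, define

$$B_i=\sup_{S\ne\emptyset}\big(e^{-i}\det K_S\big)^{1/(2|S|)}\quad(i\ge0),\qquad \nu_i=\frac{B_i}{\sqrt i}\quad(i\ge1).\tag{3}$$

Both sequences are positive and non-increasing. Hadamard's inequality and the case $|S|=1$ give

$$B_0=\sup_h\|\varphi_h\|\le B,\qquad \nu_i\le B/\sqrt i,\qquad B_0^2\le e\,\nu_1^2.\tag{4}$$

The numbers $\nu_i$ decay quickly when large sets of features are nearly dependent. Throughout Section 3 they may be replaced by any non-increasing upper bounds.

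### 2.2 Sparse Random Features as Coordinate Descent

In each of $T$ iterations, Sparse-RF adds $R$ draws to a working set, minimizes (1) over that set, and drops the features of zero weight. By viewing this as randomized coordinate descent, [1, Theorem 2 and Corollary 2] obtain, for $D=RT$,

$$E[F(w^T)]\le\bar F(a)+\frac{2\gamma\|a\|_2^2}{\max\{D-c,0\}},\tag{5}$$

where $c$ depends on the initial gap. The dictionary enters (5) only through $B$, and the error term sees the reference through its $L^2$ norm. Our bound refines both dependences.

## 3 Sparse Random Features as Cutting Planes

In this section, we describe the algorithm in the dual space and analyze its convergence. Define

$$G(\theta)=\inf_z\{\ell(z)+\langle\theta,z\rangle\},\qquad v(\theta,h)=\big(|\langle\theta,\varphi_h\rangle|-\lambda_h\big)_+,$$

and let $P_A=\{\theta: v(\theta,h)=0\text{ for all }h\in A\}$. Since $\ell$ is $\beta$-smooth, $G$ is $1/\beta$-strongly concave. We have

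$$F_A=\max_{\theta\in P_A}G(\theta),\qquad G(\theta)\le\bar F(a)+E_p\big[|a(h)|\,v(\theta,h)\big]\ \text{ for all }\theta.\tag{6}$$

The first relation is Fenchel duality. The second follows by taking $z=z_a$ in the definition of $G$. It therefore suffices to find nearly optimal dual points that fresh features violate little.

Fix $k=2^J\ge2$ and $q\in[2,\infty]$. Let $r\in[1,2]$ satisfy $1/q+1/r=1$, and put

$$\Lambda=\Big(\sum_{i=1}^k\nu_i^r\Big)^{1/r}.$$

For a scale $\rho>0$ and $j=1,\dots,J$, set

$$\sigma_j=2\sqrt{\beta\rho/2^j},\qquad \tau_j=2\sqrt{\beta\rho}\;\nu_{2^j},\qquad \mu_j=\frac\rho8\Big(\frac{\nu_{2^{j-1}}}{\Lambda}\Big)^r+\frac{\rho}{2k}\mathbf 1[j=J].$$

Monotonicity of $\nu_i$ gives $\sum_j2^j\nu_{2^{j-1}}^r\le4\Lambda^r$, and hence

$$\sum_j2^j\mu_j\le\rho,\qquad\sum_j\frac{\mu_j}{\sigma_j^2}\le\frac1{4\beta}.\tag{7}$$

For $\Sigma\succ0$, write $\|\psi\|_\Sigma^2=\psi^T\Sigma\psi$ and $\mathcal K(\Sigma)=\operatorname{tr}\Sigma-N-\log\det\Sigma\ge0$. The $j$-th barrier at $\theta\in P_A$ is the cost of fitting an ellipsoid around $\theta$ when the constraints are relaxed by $\tau_j$:

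$$\Omega_j(\theta;A)=\min\Big\{\mathcal K(\Sigma):\ |\langle\theta,\varphi_h\rangle|+\sigma_j\|\varphi_h\|_\Sigma\le\lambda_h+\tau_j\ \text{ for all }h\in A\Big\}.\tag{8}$$

The *center* of $A$ at scale $\rho$ is the maximizer in

$$\Phi_A=\max_{\theta\in P_A}\Big\{G(\theta)-\sum_{j=1}^J\mu_j\Omega_j(\theta;A)\Big\}.\tag{9}$$

In the variables $(\theta,\Sigma_1^{1/2},\dots,\Sigma_J^{1/2})$, the constraints of (9) are convex and the objective is strictly concave with compact superlevel sets. The center thus exists and is unique.

Algorithm 1 keeps a feature only if it violates the center by at least $\tau_J$. The scale $\rho$ is set by the distance between $F_A$ and a level $U$, which is lowered after each epoch.

---

**Algorithm 1** Centered Sparse Random Features

---

Input: $D$, $k$, $q$ and $\rho_0>0$. Draw $h\sim p$, and set $A=\{h\}$ and $U=F_A+\rho_0$.

**for** $M=1,2,4,\dots$, run the following *epoch* 12 times:

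1. Begin a *stage*: minimize (1) over $A$, drop the features of zero weight, and set $\rho=U-F_A$.
2. Let $\theta$ be the center of $A$ at scale $\rho$. Draw $h\sim p$.
3. If $v(\theta,h)\ge\tau_J$, *keep* $h$ by adding it to $A$. Otherwise discard it.
4. If the epoch has used $M$ draws, set $U\leftarrow(U+F_A)/2$ and end the epoch. Otherwise, go to step 1 if $U-F_A\ge2\rho$, and to step 2 if not.

Stop once $D$ draws have been processed, and return a minimizer $\hat w$ of (1) over $A$.

---

The center changes only when a feature is kept or a stage begins. A discarded feature costs one inner product.

### 3.1 Convergence Analysis

The analysis has two steps. We first bound the descent of the potential (9) caused by one feature, which controls the violations within a stage. We then combine this with (6) to bound the level $U$. Lemmas and corollaries are proved in the appendix.

**Lemma 1.** *For every $\theta\in P_A$, we have $0\le\Omega_j(\theta;A)\le2^j$. Consequently, the center $\theta$ satisfies*

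$$F_A-\rho\le\Phi_A\le G(\theta)\le F_A.$$

The barriers thus cost at most $\rho$ in total, whatever the dimension $N$. In return, a violation lowers the potential at every scale that it exceeds.

**Theorem 1** (Descent Amount). *Fix $\rho$. Let $\theta_0$ be the center of $A$, let $A'=A\cup\{h\}$, and let $v=v(\theta_0,h)$. Then*

$$\Phi_A-\Phi_{A'}\ge\frac{v^2}{8\beta B_0^2}+\frac29\sum_{j=1}^J\mu_j\mathbf 1[v\ge\tau_j].\tag{10}$$

*Proof.* Let $\theta_1$ be the center of $A'$, and let $\bar\theta=(\theta_0+\theta_1)/2\in P_A$. We claim that, for every $j$,

$$\Omega_j(\bar\theta;A)\le\frac{\Omega_j(\theta_0;A)+\Omega_j(\theta_1;A')}2+\frac{\|\theta_1-\theta_0\|^2}{4\sigma_j^2}-\frac19\mathbf 1[v\ge\tau_j].\tag{11}$$

Let $\Sigma_0,\Sigma_1$ attain the two barriers on the right, and let $\bar{\mathcal K}$ be the average of their costs. By simultaneous diagonalization, write $\Sigma_0=QQ^T$ and $\Sigma_1=QW^2Q^T$ with $W$ positive diagonal. Put $\delta=(\theta_1-\theta_0)/(2\sigma_j)$, and consider the two candidates

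$$\Sigma'=QWQ^T+\delta\delta^T,\qquad\Sigma''=Q\Big(\frac{I+W}2\Big)^2Q^T.$$

For a vector $\psi$, write $s_0=\|Q^T\psi\|$, $s_1=\|WQ^T\psi\|$ and $x=\langle\delta,\psi\rangle$. By Cauchy–Schwarz, $\psi^TQWQ^T\psi\le s_0s_1$.

Both candidates are feasible for $\Omega_j(\bar\theta;A)$. To see this, take $\psi=\pm\varphi_g$ with $g\in A$, and let $u=(\lambda_g+\tau_j-\langle\bar\theta,\psi\rangle)/\sigma_j\ge0$. Feasibility of $\Sigma_0$ and $\Sigma_1$ gives $s_0\le u+x$ and $s_1\le u-x$. Hence

$$\|\psi\|_{\Sigma'}^2\le s_0s_1+x^2\le u^2,\qquad\|\psi\|_{\Sigma''}\le\frac{s_0+s_1}2\le u.$$

We have $W\preceq((I+W)/2)^2\preceq(I+W^2)/2$, and $\log\det(QWQ^T)$ is the average of $\log\det\Sigma_0$ and $\log\det\Sigma_1$. Therefore

$$\mathcal K(\Sigma')\le\bar{\mathcal K}+\|\delta\|^2-\log\big(1+\delta^T(QWQ^T)^{-1}\delta\big),\qquad
\mathcal K(\Sigma'')\le\bar{\mathcal K}-\sum_i\log\frac{(1+W_{ii})^2}{4W_{ii}}.\tag{12}$$

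Every logarithm in (12) is nonnegative, which proves (11) when $v<\tau_j$.

Now suppose $v\ge\tau_j$, and take $\psi=\pm\varphi_h$ with $\langle\theta_0,\psi\rangle=\lambda_h+v$. Since $h\in A'$,

$$\sigma_js_1\le\lambda_h+\tau_j-\langle\theta_1,\psi\rangle\le\langle\theta_0-\theta_1,\psi\rangle=-2\sigma_jx.$$

If $s_1\ge s_0/2$, then Cauchy–Schwarz gives

$$\delta^T(QWQ^T)^{-1}\delta\ge\frac{x^2}{s_0s_1}\ge\frac{s_1}{4s_0}\ge\frac18.$$

If $s_1<s_0/2$, then some $W_{ii}<1/2$, and for this index $(1+W_{ii})^2/(4W_{ii})\ge9/8$. In either case one of the candidates in (12) gains $\log(9/8)>1/9$. This proves (11).

Strong concavity gives $G(\bar\theta)\ge\frac12(G(\theta_0)+G(\theta_1))+\|\theta_1-\theta_0\|^2/(8\beta)$. Evaluating (9) at $\bar\theta$ and using (11) and (7), we obtain

$$\Phi_A\ge\frac{\Phi_A+\Phi_{A'}}2+\frac{\|\theta_1-\theta_0\|^2}{16\beta}+\frac19\sum_j\mu_j\mathbf 1[v\ge\tau_j].$$

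Finally, $v(\theta_1,h)=0$ implies $v\le B_0\|\theta_1-\theta_0\|$, and (10) follows. □

Summing (10) over a stage gives the next lemma, which holds for every sequence of draws.

**Lemma 2.** *A stage keeps at most $18k+1$ features. If $X$ is the value of $U-F_A$ at its end, before any update of $U$, then the violations $v_t$ of the kept features satisfy*

$$\Big(\sum v_t^r\Big)^{1/r}\le150\,\Lambda\sqrt{\beta X},\qquad\Big(\sum v_t^2\Big)^{1/2}\le3B\sqrt{\beta X}.$$

**Theorem 2** (Convergence Rate). *Algorithm 1 keeps at most $Ck\log(2D+F_\emptyset/\rho_0)$ features over its entire run. For every reference solution $a$,*

$$E[F(\hat w)]\le\bar F(a)+C\beta\left(\min\Big\{\frac{\Lambda^2\|a\|_q^2}{D^{2/r}},\ \frac{B^2\|a\|_2^2}{D}\Big\}+\nu_k^2\|a\|_1^2\right)+\frac{C\rho_0}{D^3}.\tag{13}$$

*Proof.* The values $U$ and $F_A$ never increase, and $0\le F_A<U\le F_\emptyset+\rho_0$. The gap $U-F_A$ starts at $\rho_0$ and is halved at the end of each epoch. It never decreases otherwise, and it at least doubles in every stage that is not the last of its epoch. There are $O(\log 2D)$ epochs, hence $O(\log(2D+F_\emptyset/\rho_0))$ stages. Lemma 2 now gives the first claim.

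For (13), consider one epoch of length $M$, during which $U$ is fixed. Let $X_1\le\dots\le X_m=X$ be the gaps at the ends of its stages. Since $X_s\ge2X_{s-1}$ for $1<s<m$, we have $\sum_s\sqrt{X_s}\le5\sqrt X$. By Lemma 2,

$$\Big(\sum_{t\text{ kept}}v_t^r\Big)^{1/r}\le750\,\Lambda\sqrt{\beta X}.\tag{14}$$

Let $A_t,\rho_t,\theta_t$ be the working set, scale and center just before draw $h_t$, and let $v_t=v(\theta_t,h_t)$. We have $F_{A_t}\ge U-X$ and $\rho_t\le X$. Since $h_t$ is independent of the past, Lemma 1 and (6) give

$$U-2X\le G(\theta_t)\le\bar F(a)+E\big[|a(h_t)|v_t\mid\text{past}\big].\tag{15}$$

A discarded feature has $v_t\le2\nu_k\sqrt{\beta\rho_t}$. This bound is determined before the draw, so

$$E\big[|a(h_t)|v_t\mathbf 1[t\text{ discarded}]\big]\le2\nu_k\|a\|_1E\sqrt{\beta X}.$$

For the kept features, let $\hat a=(\frac1M\sum_t|a(h_t)|^q)^{1/q}$, read as a maximum when $q=\infty$. Hölder's inequality and (14) give

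$$\frac1M\sum_{t\text{ kept}}|a(h_t)|v_t\le750\,\Lambda M^{-1/r}\hat a\sqrt{\beta X}.$$

Put $u=E[U]-\bar F(a)$ and $Y=\sqrt\beta\,(750\Lambda M^{-1/r}\hat a+2\nu_k\|a\|_1)$. Take expectations in (15), average over $t$, and use $\sqrt XY\le X+Y^2/4$. Since $q\ge2$, Jensen's inequality gives $E[\hat a^2]\le\|a\|_q^2$, and we obtain

$$u\le3E[X]+\mathcal E(M),\qquad\mathcal E(M)=\beta\big(750^2\Lambda^2M^{-2/r}\|a\|_q^2+2\nu_k^2\|a\|_1^2\big).$$

The epoch ends by lowering $U$ by $X/2$. The next value $u'$ therefore satisfies

$$u'\le\tfrac56u+\tfrac16\mathcal E(M).\tag{16}$$

Let $u_M$ be the value of $u$ after the twelve epochs of length $M$, and let $u_{1/2}$ be its initial value. Since $(5/6)^{12}<1/8$, (16) gives

$$u_M\le\mathcal E(M)+\tfrac18\max\{u_{M/2},0\}.$$

Giving the first draw $h$ the weight $a(h)$ and using smoothness of $\ell$, we get $E[F_{\{h\}}]\le\bar F(a)+\beta B_0^2\|a\|_2^2/2$. By (4), $u_{1/2}\le2\mathcal E(1/2)+\rho_0$. Since $\mathcal E(M/2)\le4\mathcal E(M)$, induction yields

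$$u_M\le2\mathcal E(M)+\frac{\rho_0}{(2M)^3},\qquad M=\tfrac12,1,2,4,\dots$$

The last completed length $M$, taken to be $1/2$ if there is none, satisfies $D<48M$. Moreover, $F(\hat w)$ is at most the level $U$ at that time. This proves (13) with the first term of the minimum. The same argument with the second inequality of Lemma 2, and with $(q,r,\Lambda)$ replaced by $(2,2,B)$, gives the second term. □

With $k\ge D$ and small $\rho_0$, (4) and (13) recover the rate (5). Faster rates require $a\in L^q$ for some $q>2$. The solution of the kernel method meets this requirement automatically.

**Corollary 1** (Approximation Guarantee). *Let $\lambda_h=\lambda$, and let $a^*$ minimize the kernel objective $\frac\lambda2\|a\|_2^2+\ell(z_a)$. Then $\|a^*\|_\infty^2\le2\gamma F_\emptyset/\lambda^2$, and Algorithm 1 with $q=\infty$ satisfies*

$$E[F(\hat w)]\le\big\{\lambda\|a^*\|_2+\ell(z_{a^*})\big\}+C\beta\|a^*\|_\infty^2\Big(\frac1D\sum_{i=1}^k\nu_i\Big)^2+C\beta\|a^*\|_2^2\,\nu_k^2+\frac{C\rho_0}{D^3}.$$

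The term in braces is the benchmark of [1, Corollary 1]. Algorithm 1 can also serve purely as a proof device, which gives a bound for the unmodified Sparse-RF.

**Corollary 2.** *For all $R,T\ge1$, all $q\in[2,\infty]$ and every reference $a$, Sparse-RF satisfies*

$$E[F(w^T)]\le\bar F(a)+\frac1{T+3}\min\left\{\frac{2\gamma\|a\|_2^2}{R},\ C\beta\|a\|_q^2\Big(\frac1R\sum_{i=1}^R\nu_i^r\Big)^{2/r}\right\}.$$

This improves the rate (5) as $R$ grows, but Sparse-RF must then store the whole batch. We claim no faster rate for Sparse-RF with $R=1$.

**Corollary 3.** *Let $\|a\|_\infty\le1$ and $\epsilon\le1/2$. Algorithm 1 attains $E[F(\hat w)]\le\bar F(a)+\epsilon$ within the orders listed in Table 1. Row (d) uses truncated features and row (e) uses rescaled features. The constants depend on $\beta,B,F_\emptyset$ and the fixed parameters of each row, but not on $N$, $\lambda$ or the rank $m$.*

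Table 1: Features drawn and kept. The bound (5) gives $O(1/\epsilon)$ for both columns in every row.

| Dictionary | Drawn | Kept |
|---|---|---|
| (a) $\nu_i=O(i^{-s})$, with $s\ge\frac12$ and $s\ne1$ | $\epsilon^{-1/\min\{2s,2\}}$ | $\epsilon^{-1/(2s)}\log\frac1\epsilon$ |
| (b) Perceptrons on $\mathbb R^d$ | $\epsilon^{-(d+1)/(d+2)}$ | at most the number drawn |
| (c) Rank at most $m$ | $\sqrt{m/\epsilon}$ | $m\log^2\frac m\epsilon$ |
| (d) Gaussian Fourier features, inputs in the unit ball of $\mathbb R^d$ | $\epsilon^{-1/2}\log^{d/2}\frac1\epsilon$ | $\log^{d+2}\frac1\epsilon$ |
| (e) $\operatorname{tr}\Gamma^{1/\alpha}=O(1)$, where $\Gamma=E_p[\varphi_h\varphi_h^T]$ and $\alpha>1$ | $\epsilon^{-\alpha/(2\alpha-1)}\log\frac1\epsilon$ | at most the number drawn |

Like (5), these guarantees concern the training objective in expectation. Algorithm 1 needs $\beta$ and upper bounds on the $\nu_i$, and it assumes that its convex subproblems are solved exactly. The constant $C$ from our proof is large, and we make no claim about practical running time.

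### 3.2 Relation to the Kernel Method

Spectral analyses of Random Features [3, 4] concern $\ell_2$-regularization. The approximation in [3] controls the norm of the weights up to a constant factor. In (1), such a factor leaves a gap proportional to $\lambda$ that does not vanish as $D$ grows. In contrast, $\bar F(a)$ appears in (13) with coefficient one.

Positive quadrature does preserve the $\ell_1$ norm, and the closest result of this kind is due to Hayakawa [5]. From $D$ i.i.d. points, he obtains with high probability a squared error of $O(m^2/D^2)$ in dimension $m$, and of $O(D^{-2(\alpha-1)/(\alpha+1)})$ for eigenvalues of order $j^{-\alpha}$. Rows (c) and (e) correspond to expected objective gaps of $O(m/D^2)$ and $\tilde O(D^{-2+1/\alpha})$. They hold even when $\nabla\ell(z_a)\neq0$, in which case a bound on the approximation error would enter the loss unsquared.

Neumayer, Schäfer and Ullrich [6] obtain optimal positive rules by choosing the sampling density for a known integration measure and compressing the sample afterwards. In our setting $p$ is given, the reference is unknown, and discarded features are never seen again.

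### 3.3 Relation to Boosting and Cutting-Plane Methods

Li and Siegel [8] bound the error of the orthogonal greedy algorithm by the entropy numbers $e_m$ of the symmetric convex hull of the dictionary. Measuring a dictionary by its Gram determinants follows their approach. Their Lemma 2.1 gives $(\det K_S)^{1/(2m)}\le C\sqrt m\,e_m$ for $|S|=m$. By (17) in the appendix, row (a) therefore applies whenever $e_m=O(m^{-s})$. The greedy method needs a search over the whole dictionary, and its bound concerns an unpenalized distance. Algorithm 1 reaches the same model size up to a logarithm for the penalized objective, using only random draws.

Several other ingredients have known sources. The barrier (8) and the constant gain in (11) are a regularized form of the inscribed-ellipsoid method of Tarasov, Khachiyan and Erlikh [9]. Testing a center against sampled constraints appears in [10], potentials at several scales appear in contextual search [11], and the level $U$ is in the spirit of level methods [14]. In dimension $m$, total losses of order $\sqrt m$ were recently obtained for online inverse optimization [12, 13]. This is the order given by Lemma 2 for rank $m$ and $r=1$. The new element here is the sum of ellipsoid barriers with a common center, which bounds the number and the total size of the violations together for an arbitrary dictionary.

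## 4 Lower Bounds

In this section, the dictionary and the inputs are fixed and arbitrary. The worst case is taken over the sampling distribution, the labels, the penalty and the reference.

**Theorem 3** (Lower Bounds). *Suppose the dictionary contains the zero function, which does not affect (3), and use the square loss.*

*(a) For every $D$ and $q\in[2,\infty]$, there are $p$, labels, $\lambda>0$ and a reference with $\|a\|_q=1$ such that any model $w$ supported on $D$ i.i.d. draws satisfies*

$$E[F(w)]\ge\bar F(a)+\frac1{64}\max_{1\le i\le D}\Big(\frac iD\Big)^{2/r}\nu_i^2.$$

*(b) For every $k\ge1$, there are $p$, labels, $\lambda>0$ and a reference with $\|a\|_\infty\le1$ such that any model $w$ using at most $k/(4+8\log(B_0/B_k))$ features from the support of $p$ satisfies $F(w)\ge\bar F(a)+\nu_k^2/C$.*

Since $\sum_{i\le D}\nu_i^r\le(1+\log D)\max_{i\le D}i\nu_i^r$, part (a) matches the sampling term of (13), for $k\le D$, within a factor $O(\log^2 2D)$. Part (b) matches the term $\nu_k^2$ up to logarithmic factors in the model size. When $\nu_i\asymp i^{-s}$, the number of draws in row (a) of Table 1 is optimal up to a constant. A particular distribution $p$ may allow faster rates.

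*Proof.* Let $V_m=\sup_{|S|=m}\det K_S$, with $V_0=1$. For a given $i$, choose $m=m(i)\le N$ attaining $B_i^2=\max_{m\ge1}(e^{-i}V_m)^{1/m}$. Then $V_m=e^iB_i^{2m}$ and $V_{m-1}\le e^iB_i^{2m-2}$. Choose a set $S_i$ of size $m$ with $\det K_{S_i}\ge V_m/2$. The squared distance from each of its features to the span of the others is a ratio of Gram determinants, so it is at least $B_i^2/2$.

In both parts we choose the labels so that $\ell(z)=\frac12\|z-z_a\|^2$. Then $\bar F(a)\le\lambda$.

(a) Let $\kappa=2/r-1=1-2/q\in[0,1]$, and let $i\le D$ maximize $i^{2/r}\nu_i^2=i^\kappa B_i^2$. If $i\ge2$, then $B_{i-1}^2\ge e^{1/m(i)}B_i^2$, and maximality gives

$$e^{1/m(i)}\le\frac i{i-1}<e^{1/(i-1)}.$$

Thus $m(i)\ge i$, which also holds for $i=1$. Give $i$ features of $S_i$ probability $1/(2D)$ each, and put the remaining mass on the zero feature. Let $a=\pm(2D/i)^{1/q}$ on these $i$ features, with independent uniform signs, and let $a=0$ elsewhere.

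Each of the $i$ features is missed by all $D$ draws with probability at least $1/2$. The loss of any model is at least half the squared distance from $z_a$ to the span of the draws. Averaging over the signs removes the cross terms, so the mean of this quantity is at least

$$\frac12\cdot\frac{(2D/i)^{2/q}}{(2D)^2}\cdot\frac i2\cdot\frac{B_i^2}2\ge\frac1{32}\Big(\frac iD\Big)^{2/r}\nu_i^2.$$

Fix signs that attain at least this mean, and let $\lambda$ be half the right-hand side.

(b) Since $V_m\le B_0^{2m}$, we have $k/m(k)\le2\log(B_0/B_k)$. Hence $i=\min\{m(k),k\}$ is at least $k/(1+2\log(B_0/B_k))$, and it suffices to treat models with at most $i/4$ features.

Let $p$ be uniform on $i$ features of $S_k$, with Gram matrix $K$. The diagonal entries of $K^{-1}$ are inverse squared distances, so $\operatorname{tr}K^{-1}\le2i/B_k^2$. The eigenvectors of $K$ with eigenvalue at least $B_k^2/8$ therefore span a space of dimension at least $3i/4$. For a set $I$ of at most $i/4$ coordinates, let $\Pi_I$ project onto the vectors of this space that vanish on $I$. Its rank is at least $i/2$, and every model supported on $I$ has loss

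$$\tfrac12(a/i-w)^TK(a/i-w)\ge\frac{B_k^2}{16i^2}\|\Pi_Ia\|^2.$$

Draw $a$ uniformly from $[-1,1]^i$. Its density is at most $(\pi e/2)^{i/2}$ times the standard Gaussian density. Markov's inequality applied to $\exp(-\|\Pi_Ia\|^2/c_0)$ gives, for $c_0=10^{-4}$,

$$\Pr\big[\|\Pi_Ia\|^2\le c_0i\big]\le(\pi e/2)^{i/2}e^i(c_0/2)^{i/4}<2^{-i}.$$

By a union bound, some $a$ avoids this event for every $I$. For this $a$, every such model has loss at least $c_0B_k^2/(16i)\ge c_0\nu_k^2/16$. Take $\lambda=c_0\nu_k^2/32$. □

# Appendix

## 1 Proof of Lemma 1

Let $b=\tau_j/\sigma_j\ge B_{2^j}$. For $\theta\in P_A$, every $\Sigma$ with $\varphi_h^T\Sigma\varphi_h\le b^2$ for all $h\in A$ is feasible in (8). Small multiples of the identity satisfy these constraints strictly, so strong Lagrange duality holds and gives

$$\Omega_j(\theta;A)\le\sup_{c\ge0}\Big\{\log\det\Big(I+\sum_{h\in A}c_h\varphi_h\varphi_h^T\Big)-b^2\sum_{h\in A}c_h\Big\}.$$

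By (3), $\det K_S\le e^{2^j}b^{2|S|}$ for all $S$, including the empty set. The Cauchy–Binet formula then yields

$$\det\Big(I+\sum_hc_h\varphi_h\varphi_h^T\Big)=\sum_{S\subseteq A}\det K_S\prod_{h\in S}c_h\le e^{2^j}\prod_h(1+b^2c_h)\le\exp\Big(2^j+b^2\sum_hc_h\Big).$$

Hence $\Omega_j\le2^j$. The remaining claims follow from $\Omega_j\ge0$, (6) and (7). □

## 2 Proof of Lemma 2

At the start of the stage, $\Phi_A\le F_A=U-\rho$. At any later time in the stage, $\Phi_A\ge F_A-\rho$. The total descent of $\Phi$ up to that time is therefore at most $U-F_A$. It follows that all kept features together cause descent at most $X$. All but the last cause descent less than $2\rho$, since the stage continued after them.

By (10), each kept feature causes descent at least $\frac29\mu_J\ge\rho/(9k)$. This bounds their number by $18k+1$. Also by (10), $\sum v_t^2\le8\beta B_0^2X$, which gives the second inequality.

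For the first inequality, put $\xi_t=v_t/(2\sqrt{\beta\rho})\ge\nu_k$. If $\xi_t<\nu_1$, then $\nu_{2^j}\le\xi_t<\nu_{2^{j-1}}$ for some $j\in\{1,\dots,J\}$, and the descent is at least

$$\tfrac29\mu_j\ge\frac\rho{36}(\xi_t/\Lambda)^r.$$

If $\xi_t\ge\nu_1$, then by (4), $r\le2$ and $\nu_1\le\Lambda$, the descent is at least

$$\frac{\rho\,\xi_t^2}{2B_0^2}\ge\frac\rho{2e}(\xi_t/\nu_1)^2\ge\frac\rho{36}(\xi_t/\Lambda)^r.$$

Summing over all kept features but the last gives $\sum(\xi_t/\Lambda)^r\le72$. Their violations thus have $\ell_r$ norm at most $144\Lambda\sqrt{\beta\rho}$, and $\rho\le X$. The last violation is at most $B_0\sqrt{8\beta X}\le5\Lambda\sqrt{\beta X}$. The triangle inequality completes the proof. □

## 3 Proof of Corollary 1

The optimality condition for $a^*$ is $\lambda a^*(h)=-\langle\nabla\ell(z_{a^*}),\varphi_h\rangle$ almost everywhere. A nonnegative $\beta$-smooth function satisfies $\|\nabla\ell\|^2\le2\beta\ell$, and $\ell(z_{a^*})\le\ell(0)=F_\emptyset$. This gives the bound on $\|a^*\|_\infty$. Now apply (13) with $r=1$ and use $\|a^*\|_1\le\|a^*\|_2$. □

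## 4 Proof of Corollary 2

Let $4\Delta$ be the minimum in the statement, and let $S$ consist of $R$ i.i.d. draws. We first show that $E[F_S]\le\bar F(a)+\Delta$.

Giving each draw $h$ the weight $a(h)/R$ and using smoothness gives the usual Monte-Carlo bound $\gamma\|a\|_2^2/(2R)$. For the other term, run Algorithm 1 on the same draws, with $k$ the power of two in $(R,2R]$. Then

$$F_S\le F(\hat w),\qquad\Lambda^r\le2\sum_{i\le R}\nu_i^r,\qquad\nu_k^r\le\frac1R\sum_{i\le R}\nu_i^r.$$

Apply (13) and let $\rho_0\to0$.

Next, condition on the iterate $w^t$, let $z^t=\sum_hw^t(h)\varphi_h$, and fix $\eta\in[0,1]$. Apply the bound just proved to the loss $z\mapsto\ell((1-\eta)z^t+z)$ and the reference $\eta a$. The next iterate is at least as good as $(1-\eta)w^t$ plus any model on the new batch. By convexity, $\delta_t=E[F(w^t)]-\bar F(a)$ therefore satisfies

$$\delta_{t+1}\le(1-\eta)\delta_t+\eta^2\Delta.$$

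This is the standard Frank–Wolfe recursion. The choice $\eta=1$ gives $\delta_1\le\Delta$. If $\delta_t\le4\Delta/(t+3)$, then $\eta=2/(t+3)$ gives

$$\delta_{t+1}\le\frac{4\Delta(t+2)}{(t+3)^2}\le\frac{4\Delta}{t+4}.\qquad□$$

## 5 Proof of Corollary 3

Take $\rho_0=1$, round $k$ up to a power of two, and use $q=\infty$ in rows (a)–(d). By (13), it then suffices that $\nu_k^2$, $\Lambda^2/D^2$ and $D^{-3}$ be small multiples of $\epsilon$. Since $x^te^{-x}$ is bounded on $x>0$ for each fixed $t\ge0$, (3) gives

$$\det K_S\le\big(c\,|S|^{-t}\big)^{|S|}\ \text{ for all }S\ne\emptyset\quad\Longrightarrow\quad\nu_i^2=O(i^{-1-t}).\tag{17}$$

**(a)** Take $k\asymp\epsilon^{-1/(2s)}$. Then $\Lambda=O(k^{1-s})$ if $s<1$, and $\Lambda=O(1)$ if $s>1$.

**(b)** Haussler [15] shows that a class of binary vectors with VC dimension $V$ has at most $e(V+1)(2e/\delta)^V$ members at pairwise normalized Hamming distance at least $\delta$. For perceptrons we may take $V=d+1$. Any set $S$ of at least two features therefore contains two at squared distance $O(|S|^{-1/V})$. Removing one of them and iterating gives $\det K_S\le c^{|S|}(|S|!)^{-1/V}$. By (17), row (a) applies with $s=\frac12+\frac1{2V}$.

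**(c)** More generally, suppose every $\varphi_h$ lies within distance $\eta$ of an $m$-dimensional subspace with orthogonal projection $\Pi$. Let $\Sigma=e^{-i/m}\Pi+(I-\Pi)$. The map $\Sigma^{-1/2}$ multiplies squared volumes of any dimension by at most $e^i$. Hadamard's inequality for the vectors $\Sigma^{1/2}\varphi_h$ thus gives $\det K_S\le e^i(B^2e^{-i/m}+\eta^2)^{|S|}$. Consequently

$$\nu_i^2\le\frac{B^2e^{-i/m}+\eta^2}i,\qquad\Lambda\le B\sqrt{2\pi m}+2\eta\sqrt k.\tag{18}$$

For rank $m$, take $\eta=0$ and $k\asymp m\log(1/\epsilon)$.

**(d)** Here $\phi_h(x)=\sqrt2\cos(\omega^Tx+b)$ with $\omega$ Gaussian. Choose $\omega_0=O(\sqrt{\log(1/\epsilon)})$ with $\Pr[\|\omega\|>\omega_0]\le\epsilon$, and treat draws beyond this radius as the zero feature. They receive zero weight in the output, and $z_a$ moves by at most $B\epsilon$. On the ball of radius $B$ we have $\|\nabla\ell\|\le\sqrt{2\beta F_\emptyset}+\beta B$, so $\bar F(a)$ changes by $O(\epsilon)$.

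By Taylor's theorem, each remaining feature is uniformly within $\epsilon$ of a polynomial of degree $O(\log(1/\epsilon))$. Apply (18) with $\eta=\epsilon$, $m=O(\log^d(1/\epsilon))$ and $k\asymp m\log(1/\epsilon)$. This gives $\Lambda=O(\sqrt m)$ and total error $O(\epsilon)$. Rescaling $\epsilon$ by a constant gives the claim.

**(e)** The eigenvalues of $\Gamma$ satisfy $g_j=O(j^{-\alpha})$. After removing a null set, all features lie in the range of $\Gamma$, and we take inverse powers on that range. Let $t=(\alpha-1)/\alpha^2$ and $\pi_h^2=1+\varphi_h^T\Gamma^{-t}\varphi_h$. Hölder's inequality in the eigenbasis gives

$$E_p\big[(\varphi_h^T\Gamma^{-t}\varphi_h)^\alpha\big]\le B^{2\alpha-2}E_p\big[\varphi_h^T\Gamma^{-t\alpha}\varphi_h\big]=B^{2\alpha-2}\operatorname{tr}\Gamma^{1/\alpha}.$$

Hence $\|\pi\|_{2\alpha}=O(1)$. Replace $(\varphi_h,\lambda_h,a(h))$ by $(\varphi_h/\pi_h,\lambda_h/\pi_h,\pi_ha(h))$. This changes neither $F_A$ nor the reference objective.

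Each new feature has the form $\Gamma^{t/2}u$ with $\|u\|\le1$, so $\det K_S\le\prod_{j\le|S|}g_j^t$. By (17), $\nu_i^2=O(i^{-2+1/\alpha})$. Take $q=2\alpha$ and $k\asymp D$. Then $2/r=2-1/\alpha$ and $\Lambda^r=O(\log 2D)$, so (13) gives an excess objective of $O\big((\log(2D)/D)^{2-1/\alpha}\big)$. □
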